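# Selection Maps of Monotone Semidefinite Complementarity Problems without Strict Complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** An infeasible trajectory of a monotone semidefinite complementarity problem is determined by a residual, and its limit selects one solution. For linear problems with a strictly complementary solution, Shida and Shindoh identified this limit as an analytic center shifted by the residual. We ask which maps from residuals to limits can occur when strict complementarity fails. For problems which have an interior feasible point and whose trajectories all converge, we characterize these maps exactly by a two-point product inequality. For every solvable linear problem, the map induces a real analytic diffeomorphism onto the relative interior of the solution set; here the residuals are taken positive definite if there is no interior feasible point. For a primal-dual pair of semidefinite programs, the limit is then the saddle point of a zero-sum game between the two optimal faces. An example of order five shows that, in general, no function can replace the logarithmic barrier in the shifted center formula. Finally, if at least one index is degenerate, linear problems approximate every map in the characterization uniformly on bounded sets, at the cost of additional $2\times2$ blocks of arbitrarily small total weight.

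**Key words** Monotone Semidefinite Complementarity Problem, Infeasible Trajectory, Analytic Center, Strict Complementarity

## 1 Introduction.

Write $\mathcal S=\mathcal S(n^1,\dots,n^l)$ for the space of block-diagonal real symmetric matrices with blocks of orders $n^1,\dots,n^l$. It carries the inner product $X\bullet Y=\mathrm{Tr}\,XY$ and the Frobenius norm $\|\cdot\|$. The subscripts $+$ and $++$ indicate the positive semidefinite and the positive definite elements of a set, and $\mathbf I$ is an identity matrix. For pairs $v=(X,Y)$ and $v'=(X',Y')$, put
$$Q(v)=X\bullet Y,\qquad [v,v']=X\bullet Y'+X'\bullet Y,$$
so that $Q(v+v')=Q(v)+[v,v']+Q(v')$. Inequalities between pairs are read componentwise. A set $\mathcal F\subset\mathcal S\times\mathcal S$ is *monotone* if $Q(v-v')\ge0$ for all $v,v'\in\mathcal F$.

Following Shida and Shindoh [17], we associate with a maximal monotone set $\mathcal F$ the semidefinite complementarity problem
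$$\textbf{SDCP}\qquad\text{Find } v\in\mathcal F\ \text{ such that }\ v\succeq O\ \text{ and }\ Q(v)=0. \tag{1}$$
Its solution set is denoted by $\mathcal F^*$. The problem is *linear* (an SDLCP) if $\mathcal F$ is affine. It is a *primal-dual pair of semidefinite programs* (SDPs) if $\mathcal F$ is a translate of $L\times L^\perp$ for a subspace $L\subset\mathcal S$.

Fix weights $a^1,\dots,a^l>0$, and let $A=\mathrm{diag}\{a^1\mathbf I,\dots,a^l\mathbf I\}$. This matrix commutes with all of $\mathcal S$. We use three known facts.

**(F1)** ([18]; see [17, Section 1].) Let $B=(B_X,B_Y)\in\mathcal S\times\mathcal S$ and $t>0$. If $\mathcal F+tB$ contains a positive definite pair, there is exactly one pair $c(t,B)=(X,Y)$ with
$$(X,Y)\in\mathcal F+tB,\qquad (X,Y)\succ O,\qquad XY=tA. \tag{2}$$

**(F2)** ([17, Theorem 3.1].) The set $\mathcal F^*$ is closed and convex. It is nonempty and compact if $\mathcal F_{++}\ne\emptyset$. Whenever it is nonempty, there are a blockwise orthogonal change of basis and a partition $(J,K,I)$ of the indices with the following properties. In every solution, $X$ vanishes outside the principal submatrix $X_J$, and $Y$ vanishes outside $Y_I$. Some solution is *of maximal rank*, i.e., it has $X_J\succ O$ and $Y_I\succ O$.

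**(F3)** (Minty [11].) A monotone set is maximal if and only if $(X,Y)\mapsto X+Y$ maps it onto $\mathcal S$. In particular, a monotone affine set is maximal if and only if its dimension is $\dim\mathcal S$.

We call $t\mapsto c(t,B)$ the *trajectory with residual $B$*; it is the "trajectory with a linear continuation" of [17]. We work in the basis of (F2) and leave aside the trivial case $J\cup I=\emptyset$. The *defect* of the problem is $\kappa=\mathrm{Tr}\,A_K$. Thus strict complementarity means $\kappa=0$, and $\kappa=|K|$ for unit weights. Define
$$z(v)=\mathrm{diag}\{X_J,Y_I\},\qquad w(v)=\mathrm{diag}\{Y_J,X_I\},$$
and let $\mathcal E$ be the common range of these two linear maps. A solution $v^*$ is determined by $z(v^*)$, and
$$[v,v^*]=w(v)\bullet z(v^*)\qquad\text{for every } v\in\mathcal S\times\mathcal S. \tag{3}$$
Put $C=z(\mathcal F^*)$ and $\phi(Z)=\sum_q a^q\log\det Z^q$ for $Z\in\mathcal E_{++}$, where $Z^q$ is the part of $Z$ in the $q$-th block. Writing $A$ also for $A_{J\cup I}$, we have $\nabla\phi(Z)=AZ^{-1}$.

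Theorem 4.1 of [17] says that a bounded trajectory of an SDLCP with $\kappa=0$ converges to the solution given by
$$\text{maximize}\quad \phi(Z)-b\bullet Z\quad\text{subject to}\quad Z\in C,\qquad\text{where } b=w(B). \tag{4}$$
Formula (4) describes all these trajectories at once. It defines a map $b\mapsto Z=\sigma(b)$, which we call the *selection map*. Our question is: **which selection maps are possible when $\kappa>0$?**

One might expect that (4) survives with a corrected objective function. Call a function $\Phi:C\to\mathcal R\cup\{-\infty\}$, $\Phi\not\equiv-\infty$, a *potential* of $\sigma$ if $\sigma(b)$ maximizes $\Phi(Z)-b\bullet Z$ over $C$ for every $b$ in the domain of $\sigma$. Even an SDP with $\kappa=1$ need not have a potential.

**Example 1.1.** In $\mathcal S(2,2,1)$ with unit weights, let $\mathcal F$ consist of all pairs
$$X=\mathrm{diag}\left\{\begin{pmatrix}1+x&u\\u&p\end{pmatrix},\begin{pmatrix}1-x&u\\u&p\end{pmatrix},\ u\right\},$$
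$$Y=\mathrm{diag}\left\{\begin{pmatrix}r&\omega_+\\\omega_+&1+y\end{pmatrix},\begin{pmatrix}r&\omega_-\\\omega_-&1-y\end{pmatrix},\ -2(\omega_++\omega_-)\right\}.$$
This is a strictly feasible primal-dual pair of SDPs with $X\bullet Y=2p+2r$. The solutions have $p=r=u=\omega_\pm=0$ and $(x,y)\in[-1,1]^2$, so $\kappa=1$. Take
$$B_X=\beta\,\mathrm{diag}\{0,1,0,-1,0\},\qquad B_Y=\alpha\,\mathrm{diag}\{1,0,-1,0,0\}.$$
After we scale $p,r$ by $t$ and $u,\omega_\pm$ by $\sqrt t$, the system (2) no longer contains $t$. Hence $(x,y)$ is constant along the trajectory.

The off-diagonal equations give $\omega_\pm=-u(1\pm y)/(1\pm x)$, and the last block gives $u^2=(1-x^2)/(4(1-xy))$. The diagonal equations then read
$$(1\pm x)(r\pm\alpha)=(1\pm y)(p\pm\beta)=1+\frac{(1\mp x)(1\pm y)}{4(1-xy)}.$$
Eliminating $r$ and $p$, we obtain
$$2\alpha=-\frac{3x}{1-x^2}+\frac{y}{2(1-xy)},\qquad 2\beta=-\frac{2y}{1-y^2}-\frac{x}{2(1-xy)}. \tag{5}$$
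Thus the limit is the saddle point of $\Psi(x,y)-2\alpha x+2\beta y$, where
$$\Psi(x,y)=\tfrac32\log(1-x^2)-\log(1-y^2)-\tfrac12\log(1-xy).$$
The last term couples the two optimal faces. The primal limit $x$ depends on the primal residual $B_X$, which cannot happen for an SDP under (4). By Theorem 4.1 (ii) below, there is no potential. ∎

The following notion takes the place of (4).

**Definition 1.2.** For a map $\sigma:\mathcal E\to\mathcal E_{++}$, put
$$M(b)=A\sigma(b)^{-1}-b,\qquad P(b,b')=\kappa-M(b)\bullet(\sigma(b')-\sigma(b)). \tag{6}$$
We call $\sigma$ a *$\kappa$-rule* if it is bounded and
$$P(b,b')\ge0,\qquad P(b,b')\,P(b',b)\ge\kappa^2\qquad\text{for all } b,b'\in\mathcal E. \tag{7}$$
∎

For $\kappa=0$, condition (7) is the optimality condition of (4) over the closed convex hull of $\sigma(\mathcal E)$. For $\kappa>0$, it is, up to normalization, the case of two-point cycles of the multiplicative cyclical monotonicity which Pal and Wong [14] introduced in portfolio theory.

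We next place the question among earlier results. Infeasible trajectories over the nonnegative orthant were analyzed by Kojima, Mizuno and Noma [8]. For linear problems over the orthant, see Bonnans and Potra [4] on shifted analytic centers, and Monteiro and Tsuchiya [13] and Stoer and Wechs [21] on the degenerate case. In the semidefinite case with strict complementarity, Luo, Sturm and Zhang [10] identified the limit of the feasible central path. Under the same assumption, Preiß and Stoer [15] proved that infeasible paths depend analytically on their parameters up to the limit.

Without strict complementarity, Halická, de Klerk and Roos [7] showed that the central path of an SDP converges but may miss the analytic center; an infeasible example is in [20]. Sporre and Forsgren [19] and, for a special class of SDPs, da Cruz Neto, Ferreira and Monteiro [5] described the limit by an auxiliary convex program. These descriptions concern the single path with $B=O$, so they do not conflict with Example 1.1. Basu and Mohammad-Nezhad [1] studied Puiseux expansions of that path. Mohammad-Nezhad, Sampourmahani and Terlaky [12] recently obtained a common ramification exponent for a family of feasible weighted paths, without asserting joint analyticity in the parameters. For nonlinear problems a central path need not converge at all [6]. We know of no earlier description of the limit as a function of the residual for semidefinite problems with $\kappa>0$.

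Our results are as follows.

- The selection maps of problems with an interior feasible point and convergent trajectories are exactly the $\kappa$-rules (Theorem 3.1). For $\kappa>0$, those with a potential are obtained by adding to $\phi$ a term $\kappa\log g$ with $g$ concave (Corollary 3.2).
- For a solvable SDLCP, the selection map induces a real analytic diffeomorphism onto the relative interior of the solution set. For SDPs it is given by a zero-sum game (Theorem 4.1).
- If $\kappa>0$, every $\kappa$-rule is approximated, uniformly on bounded sets, by SDLCPs with the same defect and additional $2\times2$ blocks of small total weight (Theorem 5.1).

We do not classify the selection maps of linear problems of a fixed size.

The remaining symbols are these:
$$\begin{aligned}
\nu&=\text{the trace of the full matrix }A,\ \text{ so that } AZ^{-1}\bullet Z=\nu-\kappa\ \text{ for } Z\in\mathcal E_{++},\\
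\underline a&=\min\nolimits_q a^q,\\
\mathrm{ri}\,C&=\text{the relative interior of } C,\\
\mathcal T&=\text{the subspace of }\mathcal E\text{ spanned by } C-C,\\
\pi(B)&=\text{the orthogonal projection of } w(B)\text{ onto }\mathcal T,\\
\mathcal D&=\mathcal S\times\mathcal S\ \text{ if }\mathcal F_{++}\neq\emptyset,\ \text{ and }\ \mathcal S_{++}\times\mathcal S_{++}\ \text{ otherwise (the admissible residuals)},\\
c^*(B)&=\lim\nolimits_{t\to0}c(t,B),\ \text{ when the limit exists.}
\end{aligned}$$

## 2 Comparison of Two Trajectories.

The proof of (4) in [17] compares a trajectory with a solution. Here we compare two trajectories at two independent values of the parameter. For $Z,Z'\in\mathcal E_{++}$, let $d(Z,Z')=A(Z^{-1}-Z'^{-1})\bullet(Z'-Z)$. Then
$$d(Z,Z')=\|A^{1/2}Z^{-1/2}(Z'-Z)Z'^{-1/2}\|^2\ \ge\ \frac{\underline a\,\|Z-Z'\|^2}{\|Z\|\,\|Z'\|}. \tag{8}$$

**Lemma 2.1.** *Let $v=(X,Y)\succ O$ and $v'=(X',Y')\succ O$ satisfy $XY=tA$ and $X'Y'=t'A$. For an arbitrary partition $(J,K,I)$, put $Z=z(v)$ and $Z'=z(v')$.*

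(i) *We have $w(v)\succeq tAZ^{-1}$ and*
$$[v,v']\ \ge\ t\,AZ^{-1}\bullet Z'+t'AZ'^{-1}\bullet Z+2\kappa\sqrt{tt'}. \tag{9}$$
*In particular, $d(Z,Z')\le[v,v']/t-2\nu$ when $t=t'$.*

(ii) *If $v=c(t,B)$ and $v'=c(t',B')$, then*
$$[v,v']\ \le\ (t+t')\nu-[v-v',tB-t'B']+Q(tB-t'B'). \tag{10}$$
*This inequality also holds for $t'=0$ and $v'\in\mathcal F^*$.*

*Proof:* Part (ii) is the expansion of $Q\big((v-tB)-(v'-t'B')\big)\ge0$. The first claim of (i) follows from $(X^{-1})_J\succeq (X_J)^{-1}$ and $(Y^{-1})_I\succeq(Y_I)^{-1}$.

Both sides of (9) are sums over the blocks, so we may assume $A=a\mathbf I$. Order the indices as $J,K,I$. Factor $X=\Gamma D\Gamma^\top$, where $\Gamma$ is block lower triangular with identity diagonal blocks and $D=\mathrm{diag}\{D_J,D_K,D_I\}$. Then
$$D_J=X_J,\qquad D_I=((X^{-1})_I)^{-1}=ta\,(Y_I)^{-1}.$$
Factor $X'$ in the same way. The matrix $\Gamma^{-1}\Gamma'$ has identity diagonal blocks. Discarding the off-diagonal blocks in a Frobenius norm therefore gives
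$$\mathrm{Tr}(X^{-1}X')=\|D^{-1/2}\Gamma^{-1}\Gamma'D'^{1/2}\|^2\ge\mathrm{Tr}(D^{-1}D').$$
Consequently
$$[v,v']=ta\,\mathrm{Tr}(X^{-1}X')+t'a\,\mathrm{Tr}(X'^{-1}X)\ \ge\ ta\,\mathrm{Tr}(D^{-1}D')+t'a\,\mathrm{Tr}(D'^{-1}D).$$
The $J$ and $I$ parts of the right side add up to the first two terms of (9). The $K$ part is $a\sum_i(t\lambda_i+t'/\lambda_i)$, where $\lambda_i>0$ are the eigenvalues of $D_K^{-1}D_K'$. It is at least $2a|K|\sqrt{tt'}$. ∎

Part (i) of the next lemma is essentially contained in [17, Sections 2 and 4].

**Lemma 2.2.** *Suppose that $\mathcal F^*\neq\emptyset$ and $B,B'\in\mathcal D$.*

(i) *The point $c(t,B)$ exists for small $t$ and stays bounded as $t\to0$. Each of its accumulation points is a solution of maximal rank.*

(ii) *If $\pi(B)=\pi(B')$, then $c(t,B)-c(t,B')\to0$ as $t\to0$.*

*Proof:* Whenever $v=c(t,B)$ exists, (3) and (10) give, for every $v^*\in\mathcal F^*$,
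$$0\le\frac{[v,v^*]}t=\frac{w(v)\bullet z(v^*)}{t}\le\nu-[v-v^*,B]+tQ(B). \tag{11}$$
If $B\succ O$, then $v^*+tB\succ O$. So $v$ exists, and (11) bounds $[v,B]$ and hence $v$. If instead there is a point $\hat v\in\mathcal F_{++}$, then $\hat v+tB\succeq\hat v/2$ for small $t$. So $v$ exists, and the monotonicity of $\mathcal F+tB$ gives $[v,\hat v]/2\le t\nu+Q(\hat v+tB)$, which again bounds $v$.

A maximal monotone set is closed, so all accumulation points are solutions. Take $v^*$ of maximal rank in (11). Since $w(v)/t\succeq Az(v)^{-1}$, the matrix $z(v)^{-1}$ stays bounded. This proves (i).

For (ii), let $v'=c(t,B')$. Lemma 2.1 gives
$$d(z(v),z(v'))\le-[v-v',B-B']+tQ(B-B').$$
Along any sequence $t\to0$ on which $v$ and $v'$ converge, the right side tends to $0$ by (3). By (8), the two limits coincide. ∎

Hence, if all trajectories with $B\in\mathcal D$ converge, the selection map is well defined on $w(\mathcal D)$ by $\sigma(w(B))=z(c^*(B))$.

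## 3 Selection Maps of Semidefinite Complementarity Problems.

We now show that the inequalities of Section 2 contain every restriction which monotonicity places on a selection map.

**Theorem 3.1.** *Fix $\mathcal S$, the weights and a partition $(J,K,I)$. For a map $\sigma:\mathcal E\to\mathcal E$, the following are equivalent.*

(a) *There is a monotone SDCP in $\mathcal S$ with $\mathcal F_{++}\ne\emptyset$ and partition $(J,K,I)$, all of whose trajectories converge, and whose selection map is $\sigma$.*

(b) *$\sigma$ is a $\kappa$-rule.*

*For every problem as in* (a), *the set $C$ is the closed convex hull of $\sigma(\mathcal E)$.*

*Proof:* We first note that (7) is equivalent to
$$s^2P(b,b')+s'^2P(b',b)-2\kappa ss'\ge0\qquad\text{for all } b,b'\in\mathcal E,\ \ s,s'\in\mathcal R. \tag{12}$$
It suffices to verify (12) for $s,s'>0$.

**(a) ⇒ (b).** By (F2) and Lemma 2.2, the map $\sigma$ is bounded and takes values in $\mathcal E_{++}$. Let $b=w(B)$, $b'=w(B')$, $Z=\sigma(b)$ and $Z'=\sigma(b')$. Combine (9) and (10) at $t=\epsilon s^2$ and $t'=\epsilon s'^2$. Dividing by $\epsilon$ and letting $\epsilon\to0$, we get
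$$s^2AZ^{-1}\bullet Z'+s'^2AZ'^{-1}\bullet Z+2\kappa ss'\le(s^2+s'^2)\nu-(Z-Z')\bullet(s^2b-s'^2b').$$
Since $P(b,b')=\nu-AZ^{-1}\bullet Z'+b\bullet(Z'-Z)$, this is (12).

**The set $C$.** It is closed and convex and contains $\sigma(\mathcal E)$. Let $Z^*\in C$. In the limit, (11) gives $b\bullet(\sigma(b)-Z^*)\le\nu$ for every $b$. If $Z^*$ were outside the closed convex hull of $\sigma(\mathcal E)$, a large multiple of a strongly separating functional would violate this bound.

**(b) ⇒ (a).** Write matrices in the order $J,K,I$. For $b\in\mathcal E$, with $Z=\sigma(b)$ and $M=M(b)$, define a parabola and a residual by
$$\begin{aligned}
\gamma_b(s)&=\big(\mathrm{diag}\{Z_J,\ sA_K^{1/2},\ s^2M_I\},\ \ \mathrm{diag}\{s^2M_J,\ sA_K^{1/2},\ Z_I\}\big)\qquad(s\in\mathcal R),\\
B_b&=\big(\mathrm{diag}\{O,O,b_I\},\ \ \mathrm{diag}\{b_J,O,O\}\big).
\end{aligned} \tag{13}$$
With $Z'=\sigma(b')$ and $M'=M(b')$, we have
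$$\begin{aligned}
Q(\gamma_b(s)-\gamma_{b'}(s'))&=(Z-Z')\bullet(s^2M-s'^2M')+\kappa(s-s')^2\\
&=s^2P(b,b')+s'^2P(b',b)-2\kappa ss'.
\end{aligned} \tag{14}$$
By (12), the union of all the parabolas is monotone. By Zorn's lemma it lies in a maximal monotone set $\mathcal F$. Since $M(-\mathbf I)\succ O$, we have $\gamma_{-\mathbf I}(1)\in\mathcal F_{++}$.

Because $M+b=AZ^{-1}$, the pair
$$\gamma_b(\sqrt t)+tB_b=\big(\mathrm{diag}\{Z_J,(tA_K)^{1/2},tA_IZ_I^{-1}\},\ \mathrm{diag}\{tA_JZ_J^{-1},(tA_K)^{1/2},Z_I\}\big) \tag{15}$$
satisfies (2). It therefore equals $c(t,B_b)$, and it converges to $\gamma_b(0)$. By Lemma 2.2 (i), the ranges of the two components of $\gamma_b(0)$ contain those of every solution. Hence $(J,K,I)$ is the partition of this problem.

Finally, let $B$ be arbitrary and put $b=w(B)=w(B_b)$. By Lemma 2.2 (ii), $c(t,B)$ also converges to $\gamma_b(0)$, and $z(\gamma_b(0))=\sigma(b)$. ∎

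Thus the degenerate indices enter the answer only through the number $\kappa$. The theorem also determines all the ways in which the objective function of (4) can be corrected. For a $\kappa$-rule, potentials are understood with respect to the closed convex hull of its range.

**Corollary 3.2.** *Let $\kappa>0$. Let $C\subset\mathcal E_+$ be a compact convex set which meets $\mathcal E_{++}$, and let $g\not\equiv0$ be a nonnegative upper semicontinuous concave function on $C\cap\mathcal E_{++}$. Then*
$$\sigma(b)=\arg\max\{\phi(Z)+\kappa\log g(Z)-b\bullet Z:\ Z\in C\cap\mathcal E_{++}\} \tag{16}$$
*is the selection map of a problem as in Theorem 3.1* (a) *with $z(\mathcal F^*)=C$. Conversely, every $\kappa$-rule which has a potential is of this form.*

*Proof:* See the Appendix. ∎

## 4 Selection Maps of Semidefinite Linear Complementarity Problems.

A $\kappa$-rule need be neither injective nor differentiable, as one sees by taking a function $g$ with a kink in (16). Linear problems are more regular.

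**Theorem 4.1.** *Let $\mathcal F$ be affine and maximal monotone, and let $\mathcal F^*\ne\emptyset$.*

(i) *Every trajectory with $B\in\mathcal D$ converges, and $z(c^*(B))=\hat\sigma(\pi(B))$, where $\hat\sigma$ is a real analytic diffeomorphism from $\pi(\mathcal D)$ onto $\mathrm{ri}\,C$. At every $p\in\pi(\mathcal D)$, its Jacobian satisfies $h\bullet\hat\sigma'(p)h<0$ for all nonzero $h\in\mathcal T$.*

(ii) *Suppose that the problem is a primal-dual pair of SDPs, with optimal faces $C_P$ and $C_D$. Then there is a real analytic function $\Psi(X,Y)$ on $\mathrm{ri}\,C_P\times\mathrm{ri}\,C_D$, strictly concave in $X$ and strictly convex in $Y$, such that for every $B\in\mathcal D$ the limit $c^*(B)$ is the unique saddle point of*
$$\Psi(X,Y)-B_Y\bullet X+B_X\bullet Y.$$
*Moreover, the following are equivalent: the selection map has a potential; the mixed derivative $\Psi_{XY}$ vanishes identically; the primal limit does not depend on $B_X$.*

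In particular, every solution of maximal rank is the limit of a trajectory, and it determines $\pi(B)$. The convergence argument in Step 1 is the usual algebraic one; compare [7]. For $\kappa=0$ the other assertions follow from (4). For $\kappa>0$ a trajectory need not be differentiable at $t=0$, so we use estimates in $B$ which are uniform in $t$.

*Proof of Theorem 4.1:* Let $\mathcal L$ be the linear space parallel to $\mathcal F$. The affine hull of $\mathcal F^*$ lies in $\mathcal F$, and its elements have the zero pattern of (F2). Hence $C$ is the intersection of its affine hull with $\mathcal E_+$, and $\mathrm{ri}\,C=C\cap\mathcal E_{++}$. If $e$ is a difference of two solutions, then $e\in\mathcal L$ and $Q(e)=0$. Since $Q\ge0$ on $\mathcal L$, it follows that
$$[e,u]=0\qquad\text{for every } u\in\mathcal L. \tag{17}$$

**Part (i).** *Step 1: convergence.* For small $t$, the map $t\mapsto c(t,B)$ is semialgebraic by (2) and bounded by Lemma 2.2. Such a map has a limit at $0$ [3, Section 2.5]. By Lemma 2.2, $\hat\sigma$ is a well-defined map from the open convex set $\pi(\mathcal D)\subset\mathcal T$ into $\mathrm{ri}\,C$.

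*Step 2: analyticity.* Fix $B\in\mathcal D$, and let $v=(X,Y)=c(t,B)$ with $t$ small. Put
$$\Sigma(U,V)=(X^{1/2}UX^{1/2},\ Y^{1/2}VY^{1/2}),\qquad |U|^2=\mathrm{Tr}(AU\bar U),$$
where complex symmetric matrices are allowed. For real $U,V$ we have
$$Q(\Sigma(U,V))=t\,\mathrm{Tr}(AUV)=\tfrac t4\big(|U+V|^2-|U-V|^2\big).$$
Since $\mathcal L$ is monotone and has dimension $\dim\mathcal S$, it follows that
$$\Sigma^{-1}\mathcal L=\{(U,V):U-V=N(U+V)\}$$
for a linear operator $N$ on $\mathcal S$ of norm at most $1$ with respect to $|\cdot|$. Its complexification has the same norm.

For a perturbation $H=(H_X,H_Y)$ of the residual, let
$$(H_1,H_2)=\Sigma^{-1}(tH)=\big(A^{-1}Y^{1/2}H_XY^{1/2},\ A^{-1}X^{1/2}H_YX^{1/2}\big).$$
As $v$ is bounded, $|H_1|+|H_2|\le k\|H\|$ with $k$ independent of $t$. Write $(\mathbf I+U)^{-1}=\mathbf I-U+\Theta(U)$, where $\Theta(U)=U^2(\mathbf I+U)^{-1}$. For real $U$ and $H$, the pair $\Sigma(\mathbf I+U,(\mathbf I+U)^{-1})$ lies in $\mathcal F+t(B+H)$ exactly when
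$$U=\tfrac12(1+N)\Theta(U)+\tfrac12(1-N)H_1-\tfrac12(1+N)H_2. \tag{18}$$

Choose $\rho>0$, independent of $t$, so that on the complex ball $|U|\le\rho$ we have $\|U\|\le1/2$ and $\Theta$ is $\frac12$-Lipschitz for $|\cdot|$. For complex $H$ with $k\|H\|<\rho/2$, the right side of (18) is a contraction of this ball into itself. Its fixed point is holomorphic in $H$, being a uniform limit of holomorphic iterates. For real $H$ the fixed point is real, and the corresponding pair satisfies (2).

Therefore the maps $H\mapsto c(t,B+H)$ extend to a uniformly bounded family of holomorphic maps on a fixed complex ball. They converge as $t\to0$ at all real $H$ near $O$. By Montel's theorem and the identity theorem, they converge locally uniformly on the ball, together with their derivatives. So $c^*$ is real analytic, and so is $\hat\sigma$, because $\pi$ is a linear surjection.

*Step 3: the Jacobian.* Let $\dot v$ be the derivative of $c(t,\cdot)$ at $B$ in a real direction $H$. By Step 2, $\dot v=\Sigma(U,-U)$ for some $U\in\mathcal S$, and $\dot v-tH\in\mathcal L$. The inequality $Q(\dot v-tH)\ge0$ reads
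$$|U|^2\le-[\dot v,H]+tQ(H).$$
Let $e=v_1-v_2$ with $v_1,v_2\in\mathcal F^*$. Since $-\|U\|v\preceq\dot v\preceq\|U\|v$, relations (17) and (11) give
$$\big|[H,e]\big|=\frac{|[\dot v,e]|}{t}\le\|U\|\,\frac{[v,v_1]+[v,v_2]}{t}\le k'|U|,$$
with $k'$ independent of $t$. Combine the two estimates and let $t\to0$. With $h=\pi(H)$, we obtain
$$(h\bullet z(e))^2\le-k'^2\ h\bullet\hat\sigma'(\pi(B))h.$$
If $h\ne0$, we can choose $e$ so that the left side is positive. This proves the assertion on the Jacobian. It follows that $\hat\sigma$ is a local analytic diffeomorphism. Integration along segments of the convex set $\pi(\mathcal D)$ shows that it is injective.

*Step 4: surjectivity.* The image of $\hat\sigma$ is nonempty and open in the connected set $\mathrm{ri}\,C$. We show that it is also closed there.

Let $v^*=c^*(B)$ and $Z=z(v^*)$. Applying (17) to $u=v-tB-v^*$ gives
$$\pi(v/t)=\pi(B). \tag{19}$$
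By (11), $w(v)\bullet Z/t\le\nu+o(1)$. Hence $w(v)/t$ has an accumulation point $W$. Its projection onto $\mathcal T$ is $\pi(B)$, and by Lemma 2.1 (i) it satisfies
$$W\succeq AZ^{-1},\qquad W\bullet Z\le\nu.$$

Now suppose that $\hat\sigma(p_j)\to Z_\infty\in\mathrm{ri}\,C$. By these two bounds, the corresponding matrices $W_j$ have a subsequence converging to some $W_\infty\succ O$. We can write $W_\infty=w(B_\infty)$ with $B_\infty\succ O$, so $B_\infty\in\mathcal D$. Along the subsequence $p_j\to\pi(B_\infty)$, and thus $Z_\infty=\hat\sigma(\pi(B_\infty))$.

**Part (ii).** Here $\mathcal L=L\times L^\perp$. We identify $C$ with $C_P\times C_D$, and accordingly $\mathcal T$ with $\mathcal T_P\times\mathcal T_D$. Then $\pi(B)=(p_P,p_D)$ consists of the projections of $B_Y$ onto $\mathcal T_P$ and of $B_X$ onto $\mathcal T_D$.

Take two directions $H,H'$, with derivatives $(\dot X,\dot Y)=\Sigma(U,-U)$ and $(\dot X',\dot Y')=\Sigma(U',-U')$. We have $(\dot X-tH_X)\bullet(\dot Y'-tH'_Y)=0$, that is,
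$$\dot X\bullet H'_Y+H_X\bullet\dot Y'=-\mathrm{Tr}(AUU')+tH_X\bullet H_Y'.$$
Subtract the same identity with $H$ and $H'$ exchanged, and let $t\to0$. For the derivatives of $c^*$ we obtain
$$\dot X\bullet H_Y'-\dot Y\bullet H_X'=\dot X'\bullet H_Y-\dot Y'\bullet H_X.$$
Regard $(p_P,p_D)=\hat\sigma^{-1}(X,Y)$ as a function on the convex set $\mathrm{ri}\,C$. The last identity says that the field $(p_P,-p_D)$ has a symmetric Jacobian. Hence it is the gradient of a real analytic function $\Psi$.

By (i), the Jacobian of $\hat\sigma^{-1}=(\Psi_X,-\Psi_Y)$ has a negative definite symmetric part. Thus $\Psi_{XX}$ is negative definite and $\Psi_{YY}$ is positive definite. The saddle points in the statement are therefore the solutions of $\hat\sigma^{-1}(X,Y)=\pi(B)$, and $c^*(B)$ is the only one.

If $\Phi$ is a potential, then $-\sigma(b)$ is a subgradient of the finite convex function $f(b)=\max_{Z\in C}\{\Phi(Z)-b\bullet Z\}$. Since $\sigma$ is continuous, $\nabla f=-\sigma$. So the Jacobians of $\hat\sigma$ and $\hat\sigma^{-1}$ are symmetric, which forces $\Psi_{XY}=0$. Conversely, if $\Psi=\Psi_P(X)-\Psi_D(Y)$, then $\Psi_P+\Psi_D$, extended by $-\infty$, is a potential.

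Lastly, the primal limit is independent of $B_X$ exactly when the block $\partial X/\partial p_D$ of $\hat\sigma'$ vanishes. This is equivalent to the vanishing of the corresponding block $\Psi_{XY}$ of the inverse Jacobian. ∎

**Remark 4.2.** If all blocks have order one, then $w(v)=tAz(v)^{-1}$, and (19) gives $M(b)\perp\mathcal T$. So linear problems over the nonnegative orthant obey (4), whatever their defect. ∎

## 5 Approximation by Linear Problems.

In contrast to Remark 4.2, blocks of order two allow linear problems to imitate every nonlinear selection map. A single degenerate index is enough. We enlarge $\mathcal S$ by new blocks and write pairs in the enlarged space as $(v;\Lambda,S)$. Here $v\in\mathcal S\times\mathcal S$ is the *old part*, and $\Lambda^i$ and $S^i$ are the new blocks of the first and the second matrix. Residuals in $\mathcal S\times\mathcal S$ are extended by zero.

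**Theorem 5.1.** *Let $\kappa>0$, let $\sigma$ be a $\kappa$-rule, and let $\epsilon>0$. There are an integer $m$, a weight $\delta>0$ with $2m\delta\le\epsilon$, and a monotone SDLCP in $\mathcal S(n^1,\dots,n^l,2,\dots,2)$ with $m$ new blocks of weight $\delta$, such that:*

(i) *The problem has an interior feasible point. Its partition on the old blocks is $(J,K,I)$, and the new blocks are strictly complementary. In particular, its defect is $\kappa$.*

(ii) *For every $B\in\mathcal S\times\mathcal S$ with $\|w(B)\|\le1/\epsilon$, the old part $\bar v$ of the limit of the trajectory satisfies $\|z(\bar v)-\sigma(w(B))\|\le\epsilon$.*

The proof replaces the appeal to Zorn's lemma in Theorem 3.1 by an explicit extension of finitely many parabolas. This extension is modeled on the construction of Bauschke and Wang [2], which uses the Fitzpatrick function and the proximal average. It becomes an SDLCP because nonnegativity of a quadratic polynomial is a $2\times2$ semidefinite constraint.

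For a polynomial $p(s)=p_0+p_1s+p_2s^2$ with scalar or vector coefficients, and for $\Lambda\in\mathcal S(2)$, write $\Lambda(p)=\Lambda_{11}p_0+\Lambda_{12}p_1+\Lambda_{22}p_2$. In the scalar case,
$$\Lambda(p)=\Lambda\bullet G(p),\qquad\text{where } G(p)=\begin{pmatrix}p_0&p_1/2\\p_1/2&p_2\end{pmatrix}.$$

**Lemma 5.2.** *Let $\sigma$ be a $\kappa$-rule, let $b_1,\dots,b_m\in\mathcal E$, and let $\gamma_i=\gamma_{b_i}$ be as in (13). Let $\tilde{\mathcal F}$ consist of all $(v;\Lambda,S)$ such that*
$$\sum_i\Lambda^i_{11}=1,\qquad v+h=\sum_i\Lambda^i(\gamma_i),\qquad S^i=\tfrac12G\big(Q(\gamma_i)-[v-h,\gamma_i]+\theta\big)\quad(1\le i\le m) \tag{20}$$
*for some $\theta\in\mathcal R$ and some $h=(H,H)$ with $H\in\mathcal S$. Then $\tilde{\mathcal F}$ is affine and maximal monotone. For every $j$ and $s$, it contains the point $\tilde\gamma_j(s)$ given by*
$$v=\gamma_j(s),\qquad \Lambda^j=\begin{pmatrix}1&s\\s&s^2\end{pmatrix},\qquad\Lambda^i=O\ \ (i\ne j),\qquad S^i=\frac12\begin{pmatrix}s^2P(b_j,b_i)&-\kappa s\\-\kappa s&P(b_i,b_j)\end{pmatrix}.$$
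*The new blocks of this point are positive semidefinite and complementary.*

*Proof:* By (13), the polynomial $Q(\gamma_i(s))$ is a multiple of $s^2$. So (20) makes sense and defines an affine set. For the difference of two of its points,
$$\sum_i\Delta\Lambda^i\bullet\Delta S^i=-\tfrac12[\Delta v-\Delta h,\ \Delta v+\Delta h]=-Q(\Delta v)+\|\Delta H\|^2. \tag{21}$$
Hence $\tilde{\mathcal F}$ is monotone. It is parametrized injectively by $(\Lambda,H,\theta)$, subject to the single equation $\sum_i\Lambda^i_{11}=1$. Its dimension is thus $3m+\dim\mathcal S$, and it is maximal by (F3).

To obtain $\tilde\gamma_j(s)$, take $H=O$ and $\theta=Q(\gamma_j(s))$. Then $S^i=\frac12G\big(Q(\gamma_i(\cdot)-\gamma_j(s))\big)$, and (14) gives the stated matrix. It is positive semidefinite by (7). Finally, $P(b_j,b_j)=\kappa$ gives $\Lambda^j\bullet S^j=0$. ∎

*Proof of Theorem 5.1:* Let $R=\sup_b\|\sigma(b)\|$. Taking $s=s'=1$ in (12) gives
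$$d(\sigma(b),\sigma(b'))\le(b-b')\bullet(\sigma(b')-\sigma(b)).$$
By (8), $\sigma$ is Lipschitz with constant $R^2/\underline a$. Choose $\eta\in(0,\epsilon]$ so small that $R^2\eta/\underline a\le\epsilon/2$ and that, for $r\ge0$,
$$\underline a\,r^2\le\eta R(R+r)(1+r)\quad\Longrightarrow\quad r\le\epsilon/2. \tag{22}$$
This is possible because $r^2/((R+r)(1+r))$ increases with $r$. Choose $b_1=-\mathbf I,b_2,\dots,b_m$ so that every $b$ with $\|b\|\le1/\epsilon$ is within $\eta$ of some $b_j$. Let $\tilde{\mathcal F}$ be as in Lemma 5.2, and put $\delta=\eta/(2m)$.

*Interior feasibility.* Since $\kappa>0$, all $P(b_i,b_j)$ are positive. Hence the average of the $2m$ points $\tilde\gamma_j(\pm1)$ has positive definite new blocks. The point $\tilde\gamma_1(1)$ is positive semidefinite and has a positive definite old part. Moving it slightly toward that average gives a point of $\tilde{\mathcal F}_{++}$. By Theorem 4.1, all trajectories converge.

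*The estimate.* Let $\|b\|\le1/\epsilon$ and $\|b-b_j\|\le\eta$. Let $(v;\Lambda,S)$ be the point with parameter $t$ on the trajectory of $\tilde{\mathcal F}$ with residual $B_b$. Compare it with
$$(v';\Lambda',S')=\tilde\gamma_j(\sqrt t)+tB_{b_j}.$$
The old part $v'$ is the pair (15) for $b_j$. Put $Z=z(v)$ and $Z'=z(v')=\sigma(b_j)$. By Lemma 5.2,
$$\sum_i(\Lambda^i-\Lambda'^i)\bullet(S^i-S'^i)\le\sum_i\Lambda^i\bullet S^i=2m\delta t=\eta t.$$
Also, $Q(B_b-B_{b_j})=0$ and $[v-v',B_b-B_{b_j}]=(b-b_j)\bullet(Z-Z')$. The monotonicity of $\tilde{\mathcal F}$ therefore gives
$$0\le2t\nu-[v,v']-t(b-b_j)\bullet(Z-Z')+\eta t.$$
Lemma 2.1 (i), applied to the old parts, now yields
$$d(Z,Z')\le[v,v']/t-2\nu\le\eta\,(1+\|Z-Z'\|). \tag{23}$$
By (8) and (22), $\|Z-Z'\|\le\epsilon/2$. Hence $\|Z-\sigma(b)\|\le\epsilon$ for all small $t$, and also in the limit.

*The partition.* By (23), $[v,v']=O(t)$. In view of (15), this forces $X_{K\cup I}=O(\sqrt t)$ and $Y_{J\cup K}=O(\sqrt t)$. Also $AZ^{-1}\bullet Z'$ is bounded by (9), so the limit of $Z$ is positive definite. The limit of a trajectory has maximal rank, and therefore the partition on the old blocks is $(J,K,I)$.

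The average of the points $\tilde\gamma_j(0)$ is a solution with $\Lambda^i+S^i\succ O$ for all $i$. This completes the proof of (i).

Finally, by Lemma 2.2 (ii), the residuals $B$ and $B_{w(B)}$ lead to the same limit. This proves (ii). ∎

**Remark 5.3.** The same limits can be read off from an SDP, by a reduction in the spirit of Kojima, Shida and Shindoh [9]. By (21), $Q=\ell+\|H\|^2$ on $\tilde{\mathcal F}$, where $\ell$ and $H$ are affine functions. Consider the SDP which minimizes $\ell+\xi$ subject to $(\tilde X,\tilde Y)\in\tilde{\mathcal F}$ and
$$\mathrm{diag}\left\{\tilde X,\ \tilde Y,\ \begin{pmatrix}\xi&(\mathrm{vec}\,H)^\top\\ \mathrm{vec}\,H&\mathbf I\end{pmatrix}\right\}\succeq O.$$
Keep the weights on $\tilde X$ and $\tilde Y$, and give the last block any weight. Use the primal residual $\mathrm{diag}\{B_X,B_Y,O\}$ and the dual residual $\mathrm{diag}\{B_Y,B_X,O\}$.

Once $\xi$ is eliminated, the primal barrier problem minimizes $X\bullet Y-t\sum_qa^q\log\det(X^qY^q)$ over $\tilde{\mathcal F}+tB$, up to a constant, where the sum includes the new blocks. Its minimizer is the center (2) of $\tilde{\mathcal F}$. So the approximation of Theorem 5.1 is also achieved by a part of the primal limit of an SDP whose two residuals are tied together. ∎

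## Appendix – Proof of Corollary 3.2.

Let $C$ and $g$ be given. The function $g$ is bounded above, and $\phi$ is strictly concave and tends to $-\infty$ at singular points of $C$. Hence (16) has a unique maximizer $Z=\sigma(b)$, and $g(Z)>0$.

Let $Z'=\sigma(b')$. For $\tau\in[0,1]$ we have $g(Z+\tau(Z'-Z))\ge g(Z)+\tau(g(Z')-g(Z))$. Letting $\tau\downarrow0$ and using the optimality of $Z$, we get
$$M(b)\bullet(Z'-Z)+\kappa\,\frac{g(Z')-g(Z)}{g(Z)}\le0,\qquad\text{that is,}\qquad P(b,b')\ge\kappa\,\frac{g(Z')}{g(Z)}.$$
This implies (7); the same computation appears in [14, Proposition 4].

The concave function $\phi+\kappa\log g$ is finite on $\mathrm{ri}\,C$ and has a supergradient at each point of it. So $\mathrm{ri}\,C\subset\sigma(\mathcal E)\subset C$, and Theorem 3.1 gives the first assertion.

Conversely, let $\sigma$ be a $\kappa$-rule with a potential $\Phi$, and let $C$ be the closed convex hull of $\sigma(\mathcal E)$. As shown in the proof of Theorem 5.1, $\sigma$ is Lipschitz. The finite convex function $f(b)=\max_{Z\in C}\{\Phi(Z)-b\bullet Z\}$ has the continuous subgradient $-\sigma$, so $\nabla f=-\sigma$. Put
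$$\hat\Phi(Z)=\inf_b\{f(b)+b\bullet Z\}.$$
This closed concave function equals $-\infty$ outside $C$. It is finite on $\sigma(\mathcal E)$, and hence on $\mathrm{ri}\,C$. By conjugacy [16, Theorem 23.5], $b$ is a supergradient of $\hat\Phi$ at $Z$ if and only if $Z=\sigma(b)$. Thus (16) holds with the upper semicontinuous function $g=\exp((\hat\Phi-\phi)/\kappa)$. It remains to prove that $g$ is concave.

Let $Z_\tau=Z_0+\tau E$ run over an open segment in $\mathrm{ri}\,C$. Choose a supergradient $b_\tau$ of $\hat\Phi$ at $Z_\tau$, and put $\mu(\tau)=M(b_\tau)\bullet E$. The function $(\hat\Phi-\phi)(Z_\tau)$ is locally Lipschitz, with derivative $-\mu(\tau)$ almost everywhere. For $\tau<\tau'$,
$$P(b_\tau,b_{\tau'})=\kappa-(\tau'-\tau)\mu(\tau),\qquad P(b_{\tau'},b_\tau)=\kappa+(\tau'-\tau)\mu(\tau').$$
By (7), the sum of these two numbers is at least $2\kappa$, so $\mu$ is nondecreasing. Their product is at least $\kappa^2$, so
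$$\kappa\,(\mu(\tau')-\mu(\tau))\ge(\tau'-\tau)\,\mu(\tau)\,\mu(\tau').$$
Hence $\kappa\mu'\ge\mu^2$ almost everywhere. Since the singular part of $d\mu$ is nonnegative, $\kappa\,d\mu\ge\mu^2\,d\tau$ as measures. The second distributional derivative of $g(Z_\tau)$ is therefore
$$\kappa^{-2}g(Z_\tau)\,(\mu^2\,d\tau-\kappa\,d\mu)\le0.$$
So $g$ is concave on $\mathrm{ri}\,C$. At any other point of $C$, the value of the closed concave function $\hat\Phi$ is its limit along a segment from a fixed point of $\mathrm{ri}\,C$ [16, Theorem 7.5]. Hence $g$ is concave on all of $C\cap\mathcal E_{++}$. ∎
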